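# Connectedness of the Set of Restricted Isometry Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for learning a dictionary with $k$-sparse codes are often stated over the set of $m\times d$ matrices with unit-norm columns and lower restricted isometry constant at most $\delta$. We ask how overcomplete the dictionaries can be before this set breaks into pieces. Although the set remains non-empty for exponentially large $d$, it can break when $d$ barely exceeds $m$. With $\mu=\delta/(k-1)$, we prove that it is connected whenever $m+2\le d<(1+\mu)m$, and in a slightly smaller range we locate its first non-trivial homotopy group. When $1/\mu$ is an odd integer larger than $k$, it has superexponentially many components already at $d=\frac{1+\mu}{1-\mu}(m-1)$, for $m$ in an arithmetic progression. For $k=2$ and large $m$ this second value gives the exact threshold, and odd values of $1/\mu$ are the only ones at which the set disconnects below redundancy two. A small increase of $\delta$ suffices to join any two dictionaries by a short path.

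**Index Terms**—Dictionary learning, restricted isometry property, coherence, equiangular lines, configuration spaces, Morse theory.

## I. Introduction

In the sparse synthesis model, a signal $\mathbf x\in\mathbb R^m$ is approximated by $\mathbf D\boldsymbol\alpha$. The dictionary $\mathbf D$ has $d>m$ unit-norm columns, or *atoms*, and $\boldsymbol\alpha$ has at most $k$ non-zero entries. The size of the coefficients is controlled when $\mathbf D$ has the lower restricted isometry property (RIP)

$$
(1-\delta)\|\boldsymbol\alpha\|^2\le\|\mathbf D\boldsymbol\alpha\|^2\quad\text{for all $k$-sparse }\boldsymbol\alpha. \tag{1}
$$

Extending work of Vainsencher *et al.* [2], Gribonval *et al.* [1] bound the sample complexity of learning over the class $\mathfrak D_{\rm LRIP}(k,\delta)$ of such dictionaries. In a remark, they observe that a non-convex class of this kind might have several connected components and that the lengths of its geodesics are unclear.

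This suggests a quantitative question: *up to what redundancy $d/m$ is the class connected?* An algorithm that moves the dictionary continuously while enforcing (1) can only explore the component in which it starts. Most dictionaries satisfy (1) once $m\gtrsim\delta^{-2}k\log(ed/k)$ [3], so one might expect connectedness under a similar condition. We show that this expectation is wrong. Our results are as follows.

- **A connectivity threshold close to redundancy one.** The class is connected up to redundancy $1+\delta/(k-1)$, with one explicit exception for $d=m+1$. For every $k$ there is a sequence of values of $\delta$ at which it disconnects at about twice this excess redundancy.
- **The exact threshold for incoherent dictionaries.** For $k=2$, connectedness depends on whether $1/\delta$ is an odd integer. When it is, we determine the critical redundancy.
- **Short paths under a relaxed constraint.** Any two dictionaries of the class are joined by a path of length about $\pi/2$ times their distance, along which the RIP constant grows only slightly.

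To our knowledge, the connectedness of this class has not been determined before. Connectivity and vanishing homotopy groups are known for spaces of tight frames [4], [5], which are defined by equations rather than inequalities. Rigidity and local optimality have been studied for spherical codes [6] and for line packings [7]. The closest work in method is that of Baryshnikov, Bubenik and Kahle [8] on hard spheres in a box, where balanced stresses play the role of critical points. Our isolated dictionaries are classical systems of equiangular lines [9]–[11]. Our contribution concerning them is to prove their rigidity under (1) and, for $k=2$, that no obstruction occurs at lower redundancy.

Section II fixes notation. Section III states the results and Section IV illustrates them. Sections V–VIII contain the proofs, and Section IX lists what remains open.

## II. Notations

Throughout, $2\le k\le m<d$ and $0<\delta<1$. The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf Y\|_{1\to2}$ is the largest norm of a column of $\mathbf Y$. The all-ones matrix is $\mathbf J$, and $\mathbf 1_B$ is the indicator vector of a set $B$. The manifold of $m\times d$ matrices with unit-norm columns $\mathbf d_i$ is $\mathfrak D(m,d)$, and $\mathbf G=\mathbf D^\top\mathbf D$.

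For a non-empty index set $S$, let $\lambda_S(\mathbf D)$ be the smallest eigenvalue of the principal submatrix $\mathbf G_S$. If $[\mathbf Y]$ denotes $\mathbf Y$ with its columns normalized, then

$$
\lambda_S([\mathbf Y])=\min_{\boldsymbol\alpha\ne\mathbf 0,\ \operatorname{supp}\boldsymbol\alpha\subset S}\ \frac{\|\mathbf Y\boldsymbol\alpha\|^2}{\sum_i\alpha_i^2\|\mathbf y_i\|^2}. \tag{2}
$$

We set $\delta_k(\mathbf D)\triangleq1-\min_{|S|\le k}\lambda_S(\mathbf D)$ and

$$
\mathfrak D_{\rm LRIP}(k,\delta)\triangleq\{\mathbf D\in\mathfrak D(m,d):\delta_k(\mathbf D)\le\delta\}.
$$

This is the class of [1] with the normalization of the atoms made explicit. It is compact and semialgebraic, so its components are path-connected [12]. We use the two parameters

$$
\mu\triangleq\frac{\delta}{k-1},\qquad \ell\triangleq\lceil1/\mu\rceil\ge k .
$$

The constant $\delta_2(\mathbf D)=\max_{i\ne j}|G_{ij}|$ is the *coherence*. Gershgorin's theorem gives $\delta_k\le(k-1)\delta_2$.

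For a unit vector $\mathbf x$ and $\mathbf z$ uniform on the unit sphere of $\mathbb R^m$, one has [13]

$$
\mathbb P(|\langle\mathbf x,\mathbf z\rangle|>t)\le2e^{-mt^2/2}. \tag{3}
$$

By a union bound, a family of unit vectors with coherence at most $t$ can therefore be extended to $d$ such vectors whenever $d\le\frac12e^{mt^2/2}$.

## III. Main Results & Outline of the Approach

### A. Low redundancy

The role of $\ell$ comes from a known inequality [14].

**Lemma 1.** *For $k\le r\le d$ we have $\delta_r(\mathbf D)\le\frac{r-1}{k-1}\delta_k(\mathbf D)$.*

*Proof.* Let $\boldsymbol\alpha$ be supported in a set of size $r$, and let $\boldsymbol\beta$ be its restriction to a uniformly random $k$-subset of that set. Since $\mathbf I-\mathbf G$ has zero diagonal, averaging $\boldsymbol\beta^\top(\mathbf I-\mathbf G)\boldsymbol\beta\le\delta_k\|\boldsymbol\beta\|^2$ gives $\frac{k(k-1)}{r(r-1)}\boldsymbol\alpha^\top(\mathbf I-\mathbf G)\boldsymbol\alpha\le\frac kr\delta_k\|\boldsymbol\alpha\|^2$. ∎

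Since $(\ell-1)\mu<1$, it follows that

$$
\mathfrak D_{\rm LRIP}(k,\delta)\subset\mathfrak D_{\rm ind}\triangleq\{\mathbf D\in\mathfrak D(m,d):\text{any $\ell$ atoms are linearly independent}\}. \tag{4}
$$

At low redundancy, this qualitative condition accounts for the low-dimensional topology of the class.

**Theorem 1.** *Assume $d<(1+\mu)m$.*

1. *The inclusion (4) is a bijection on connected components. In particular, $\mathfrak D_{\rm LRIP}(k,\delta)$ is non-empty, and it is disconnected if and only if $d=m+1$ and $\ell=m$.*
2. *If $d\le(1+\mu)(m-2/\mu)$, the inclusion (4) induces isomorphisms on the homotopy groups $\pi_r$ for all $r<m$. The first non-trivial homotopy group of $\mathfrak D_{\rm LRIP}(k,\delta)$ is then $\pi_{m-\ell}$.*

The proof attaches a stress matrix to each critical point of a smoothed RIP constant. A trace inequality shows that the stressed atoms span fewer than $d/(1+\mu)$ dimensions. The unused dimensions then provide directions of descent.

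### B. Isolated dictionaries

**Theorem 2.** *Let $s,b\ge2$ be integers with $k\le2s-2$, and put*

$$
\mu_\star=\frac1{2s-1},\qquad\delta_\star=(k-1)\mu_\star,\qquad m=b(s-1)+1 .
$$

*Let $d=bs$, or $bs\le d\le\frac12e^{m\mu_\star^2/2}$. There is $c>0$, depending only on $s$, such that for $\delta_\star\le\delta\le\delta_\star+c/m$ the class $\mathfrak D_{\rm LRIP}(k,\delta)$ has at least*

$$
\frac{(bs)!}{(s!)^b\,b!}
$$

*components on which $\delta_k\ge\delta_\star$. For $\delta=\delta_\star$, the Gram matrix of the first $bs$ atoms is constant on each of them.*

Note that $bs=\frac{1+\mu_\star}{1-\mu_\star}(m-1)$. For fixed $s$, the displayed count is $e^{(1+o(1))m\log m}$. For large $m$, most dictionaries with $bs$ atoms have $\delta_k$ close to zero, so these components contain spurious local minima of the RIP constant.

### C. The exact threshold for $k=2$

**Theorem 3.** *Fix $0<\mu<1$ and $1<\gamma<2$. For all sufficiently large $m$ and all $m<d\le\gamma m$, the class $\mathfrak D_{\rm LRIP}(2,\mu)$ is connected unless*

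$$
\mu=\frac1{2s-1}\ \text{ for an integer }s\ge2\qquad\text{and}\qquad d\ge s\Big\lceil\frac{m-1}{s-1}\Big\rceil .
$$

If $s\ge3$, $s-1$ divides $m-1$, and $m$ is large, Theorems 2 and 3 show that the smallest $d>m$ giving a disconnected class is exactly $s(m-1)/(s-1)$. By [11], this is also the largest number of equiangular lines with that angle in $\mathbb R^m$.

Define the *critical redundancy* $R(k,\delta)$ as the supremum of all $\gamma$ such that the class is connected for all large $m$ and all $m<d\le\gamma m$. Table I collects the consequences of Theorems 1–3.

**Table I.** Critical redundancy, with $\mu=\delta/(k-1)$.

| Sparsity | Value of $1/\mu$ | Critical redundancy |
|---|---|---|
| any $k$ | arbitrary | $R\ge1+\mu$ |
| any $k$ | odd integer larger than $k$ | $1+\mu\le R\le\frac{1+\mu}{1-\mu}$ |
| $k=2$ | odd integer | $R=\frac{1+\mu}{1-\mu}$ |
| $k=2$ | not an odd integer | $R\ge2$ |

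### D. Paths under a relaxed constraint

**Theorem 4.** *Assume $\varepsilon\triangleq10\sqrt{k\log(ed/k)/m}<1$.*

1. *Any $\mathbf D,\mathbf D'\in\mathfrak D_{\rm LRIP}(k,\delta)$ are joined by a path in $\mathfrak D(m,d)$ on which $\delta_k\le\delta+2\varepsilon$ and whose $\|\cdot\|_{1\to2}$-length is at most $\frac\pi2\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\|\mathbf D-\mathbf D'\|_{1\to2}$.*
2. *If $\mathfrak D_{\rm LRIP}(k,\delta/2)$ is non-empty, all dictionaries with $\delta_k\le\delta-8\varepsilon^2/\delta$ lie in one component of $\mathfrak D_{\rm LRIP}(k,\delta)$.*

## IV. Examples

*Example 1 (Moderate dimensions).* Take $k=10$, $\delta=9/19$ and $m=901$. The class is connected for $902\le d\le948$. For $d=1000$, Theorem 2 with $s=10$ and $b=100$ gives a dictionary whose only continuous motions within the class are rigid rotations.

*Example 2 (No monotonicity in $\delta$).* Take $k=2$, $m$ large and odd, and $1.5m\le d\le1.99m$. The dictionaries with coherence at most $0.2$ form a disconnected set. Those with coherence at most $0.19$ form a connected set, and so do those with coherence at most $0.21$.

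*Example 3 (Height of the barriers).* Fix $k$ and $s$, and take $d=bs$ with $b$ large. Consider a path from one of the isolated dictionaries of Theorem 2 to a dictionary with $\delta_k\le\delta_\star/2$. By Theorem 2, the RIP constant must exceed $\delta_\star+c/m$ somewhere on the path. By Theorem 4, the path can be chosen so that it never exceeds $\delta_\star+O(\log m/m)$. The width of the window in Theorem 2 is thus optimal up to a logarithm.

## V. Critical Points of the RIP Constant (Proof of Theorem 1)

The assumption gives $1/\mu<m/(d-m)$. Hence $\ell\le m$, with equality possible only if $d=m+1$. In particular, $\mathfrak D_{\rm ind}$ is a non-empty open subset of $\mathfrak D(m,d)$. In this section, $S$ ranges over index sets with $1\le|S|\le\ell$.

### A. A smooth substitute

Put $\rho_r=1-\mu(\max(r,k)-1)$, which is positive and non-increasing for $1\le r\le\ell$. On $\mathfrak D_{\rm ind}$, define

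$$
E(\mathbf D)\triangleq\max_S\log\frac{\rho_{|S|}}{\lambda_S(\mathbf D)} .
$$

The sublevel sets of $E$ are compact, and $\{E\le0\}=\mathfrak D_{\rm LRIP}(k,\delta)$ by Lemma 1.

Both the maximum and multiple eigenvalues make $E$ non-smooth. We remove the second difficulty by slightly favoring small sets. For $\tau>0$, let

$$
\psi_S\triangleq\log\frac{\rho_{|S|}}{\lambda_S}-\tau|S|,\qquad\psi\triangleq\max_S\psi_S .
$$

Fix a smooth function $\chi$ that vanishes on $(-\infty,-\tau/2]$, has positive derivative elsewhere, and satisfies $\chi(0)=1$. Define $\phi(\mathbf D)$ by

$$
\sum_S\chi\big(\psi_S(\mathbf D)-\phi(\mathbf D)\big)=1. \tag{5}
$$

By monotonicity, (5) has a unique solution, and $\psi\le\phi<\psi+\tau/2$. Therefore

$$
E-\ell\tau\le\phi\le E. \tag{6}
$$

**Lemma 2.** *If $\psi_S(\mathbf D)>\psi(\mathbf D)-\tau$, then $\lambda_S$ is a simple eigenvalue of $\mathbf G_S$ whose eigenvector has no zero entry. The function $\phi$ is smooth.*

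*Proof.* If an eigenvector had support $S'\subsetneq S$, then $\lambda_{S'}=\lambda_S$. This would give $\psi_{S'}\ge\psi_S+\tau>\psi$, which is impossible. A multiple eigenvalue always has an eigenvector with a zero entry, so $\lambda_S$ is simple and $\psi_S$ is smooth near $\mathbf D$.

The terms of (5) with $\psi_S\le\psi-\tau$ vanish identically near $(\mathbf D,\phi(\mathbf D))$. The implicit function theorem now applies. ∎

### B. A lower bound on the Morse index

Descending into unused dimensions is a familiar device in low-rank optimization [15]. The next lemma shows that such dimensions are always available at low redundancy.

**Lemma 3.** *Let $\mathbf D$ be a critical point of $\phi$ with $\phi(\mathbf D)\ge0$. There are integers $1\le p\le m$ and $\nu\ge2$ with*

$$
\mu p<\nu,\qquad p+\nu\le d, \tag{7}
$$

*such that the Hessian of $\phi$ at $\mathbf D$ has at least $\nu(m-p)$ negative eigenvalues.*

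*Proof.* Put $w_S=\chi'(\psi_S(\mathbf D)-\phi(\mathbf D))$, and call $S$ *active* if $w_S>0$. An active set has $\psi_S>\phi-\tau/2\ge-\tau/2$. Hence $\lambda_S<\rho_{|S|}$, and so

$$
1-\lambda_S>\mu(|S|-1). \tag{8}
$$

Lemma 2 applies to active sets. Let $\boldsymbol\alpha_S\in\mathbb R^d$ be the unit eigenvector, extended by zeros, so that its support is exactly $S$. Define

$$
\boldsymbol\Omega_S=\boldsymbol\alpha_S\boldsymbol\alpha_S^\top-\lambda_S\operatorname{diag}(\boldsymbol\alpha_S)^2,\qquad\boldsymbol\Omega=\sum_{S\text{ active}}\frac{w_S}{\lambda_S}\boldsymbol\Omega_S .
$$

By (2), the gradient of $\mathbf Y\mapsto\lambda_S([\mathbf Y])$ at $\mathbf D$ is $2\mathbf D\boldsymbol\Omega_S$. Differentiating (5) shows that criticality means

$$
\mathbf D\boldsymbol\Omega=\mathbf 0. \tag{9}
$$

Let $T$ be the union of the active sets, and let $p$ be the dimension of $V=\operatorname{span}\{\mathbf d_i:i\in T\}$. Let $N$ be the span of the eigenvectors of $\boldsymbol\Omega$ with positive eigenvalue, and put $\nu=\dim N$. Vectors of $N$ are supported in $T$, and they lie in $\ker\mathbf D$ by (9). Hence $p+\nu\le|T|\le d$.

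We now bound $|T|$. The diagonal part of $\boldsymbol\Omega_S$ is $(1-\lambda_S)\operatorname{diag}(\boldsymbol\alpha_S)^2$, so $\Omega_{ii}>0$ for $i\in T$. The Cauchy–Schwarz inequality gives

$$
\boldsymbol\Omega_S\preceq(|S|-\lambda_S)\operatorname{diag}(\boldsymbol\alpha_S)^2,
$$

and $(|S|-\lambda_S)/(1-\lambda_S)<1+1/\mu$ by (8). Consequently, all eigenvalues of the matrix $\big(\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}\big)_{i,j\in T}$ are smaller than $1+1/\mu$. This matrix has trace $|T|$, and it has $\nu$ positive eigenvalues by Sylvester's law of inertia. Thus

$$
|T|<\nu(1+1/\mu),
$$

which completes (7). If $\nu=1$, then $|T|\le\ell$ while the atoms in $T$ are dependent. This contradicts $\mathbf D\in\mathfrak D_{\rm ind}$, so $\nu\ge2$.

Finally, consider the $m\times d$ matrices $\mathbf H$ with columns in $V^\perp$ and rows in $N$. They form a subspace of dimension $\nu(m-p)$ of the tangent space at $\mathbf D$. On $T\times T$, the Gram matrix of $\mathbf D+t\mathbf H$ equals $\mathbf G+t^2\mathbf H^\top\mathbf H$. For active $S$, (2) therefore gives

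$$
\lambda_S([\mathbf D+t\mathbf H])=\lambda_S+t^2\operatorname{tr}(\mathbf H\boldsymbol\Omega_S\mathbf H^\top)+o(t^2).
$$

The inactive terms of (5) are $o(t^2)$, since $\chi$ vanishes to infinite order at $-\tau/2$. We obtain

$$
\phi([\mathbf D+t\mathbf H])=\phi(\mathbf D)-t^2\,\frac{\operatorname{tr}(\mathbf H\boldsymbol\Omega\mathbf H^\top)}{\sum_Sw_S}+o(t^2),
$$

and the trace is positive for $\mathbf H\ne\mathbf 0$. ∎

### C. From the index to the topology

We use a standard consequence of Morse theory, proved in Appendix A.

**Lemma 4.** *Let $\phi$ be a smooth function with compact sublevel sets on a manifold. Assume that its Hessian has at least $q$ negative eigenvalues at every critical point in $\{\phi\ge0\}$. Let $\tau>0$ and $0\le r<q$. Every continuous map from the $r$-ball that sends the boundary into $\{\phi\le0\}$ is homotopic, relative to the boundary, to a map into $\{\phi\le\tau\}$.*

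*Proof of Theorem 1.* By semialgebraic triangulation [12], $\mathfrak D_{\rm LRIP}(k,\delta)$ is a strong deformation retract of a neighborhood $U\subset\mathfrak D_{\rm ind}$. (Take $U$ empty if the class is empty.) By (6) and compactness, $\{\phi\le\tau\}\subset\{E\le(\ell+1)\tau\}\subset U$ for small $\tau$. Also, the class is contained in $\{\phi\le0\}$.

Lemma 4 therefore shows that the pair $(\mathfrak D_{\rm ind},\mathfrak D_{\rm LRIP}(k,\delta))$ is $(q-1)$-connected whenever $q\ge1$ is a lower bound for the numbers $\nu(m-p)$ of Lemma 3.

By (7), $p<d/(1+\mu)<m$. We may thus take $q=2$, which gives the bijection on components.

Under the assumption of part 2, we have $p<m-2/\mu$. Treating the cases $p\le2/\mu$ and $2/\mu\le p\le m-2/\mu$ separately gives

$$
\nu(m-p)\ge\max(2,\mu p)(m-p)\ge2(m-2/\mu).
$$

Moreover, $m<d\le(1+\mu)(m-2/\mu)$ forces $m>4/\mu$, so the right side exceeds $m$. We may take $q=m+1$, which gives the isomorphisms.

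It remains to describe $\mathfrak D_{\rm ind}$. If $\ell=m$, the sign of the determinant of the first $m$ atoms disconnects it. Suppose $\ell<m$. Then $\mathfrak D_{\rm ind}$ is a deformation retract of the complement in $\mathbb R^{m\times d}$ of an algebraic set of codimension $m-\ell+1$. By general position, it is $(m-\ell-1)$-connected.

To see that $\pi_{m-\ell}\neq0$, fix all atoms except $\mathbf d_\ell$ in general position. Choose $\mathbf x\in W=\operatorname{span}(\mathbf d_1,\dots,\mathbf d_{\ell-1})$ outside the span of any other $\ell-1$ fixed atoms. Let $\mathbf d_\ell$ be the normalization of $\mathbf x+t\mathbf h$, where $t>0$ is small and $\mathbf h$ ranges over the unit sphere of $W^\perp$. This defines an $(m-\ell)$-sphere in $\mathfrak D_{\rm ind}$.

Applying Gram–Schmidt to the first $\ell$ atoms maps this sphere homeomorphically onto a fiber of the bundle of Stiefel manifolds $V_\ell(\mathbb R^m)\to V_{\ell-1}(\mathbb R^m)$. That fiber generates $\pi_{m-\ell}(V_\ell(\mathbb R^m))$, which is $\mathbb Z$ or $\mathbb Z/2$ [16, §25]. ∎

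## VI. Rigid Equiangular Dictionaries (Proof of Theorem 2)

### A. The construction

Partition $d_0=bs$ indices into $b$ *blocks* of size $s$, and let

$$
\mathbf G^\star=(1+\mu_\star)\mathbf I+\mu_\star\mathbf J-2\mu_\star\sum_{\text{blocks }B}\mathbf 1_B\mathbf 1_B^\top .
$$

This matrix has unit diagonal, entries $-\mu_\star$ within blocks, and entries $\mu_\star$ between blocks. Since $1+\mu_\star=2s\mu_\star$, its eigenvalues are:

- $1+\mu_\star$ on vectors that sum to zero on each block;
- $0$ on vectors that are constant on each block and have total sum zero;
- $bs\mu_\star\ge1$ on the constant vector.

Hence $\mathbf G^\star$ is the Gram matrix of $d_0$ unit vectors spanning $\mathbb R^m$. By (3), these extend to a dictionary with $d$ atoms and coherence $\mu_\star$, which belongs to $\mathfrak D_{\rm LRIP}(k,\delta_\star)$.

### B. A rigidity estimate

**Lemma 5.** *There is $C\ge1$, depending only on $s$, with the following property. Let $\mathbf D\in\mathfrak D(m,d_0)$ satisfy $\delta_k(\mathbf D)\le\delta_\star+\eta$ with $\eta\ge0$. Put $\boldsymbol\Delta=\mathbf G-\mathbf G^\star$ and $h=\max_{i,j}|\Delta_{ij}|$. If $d_0h\le1/2$, then*

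$$
h\le C(d_0h^2+\eta).
$$

*Proof.* Fix two blocks $B\ne B'$ and put $\mathbf z=\mathbf 1_B-\mathbf 1_{B'}\in\ker\mathbf G^\star$.

The operator norm of $\boldsymbol\Delta$ is at most $1/2$. Hence $\|\mathbf D\mathbf y\|^2\ge\frac12\|\mathbf y\|^2$ for $\mathbf y$ in the $m$-dimensional space $(\ker\mathbf G^\star)^\perp$, and $\mathbf D$ maps that space onto $\mathbb R^m$. Choose $\mathbf y$ in it with $\mathbf D\mathbf y=\mathbf D\mathbf z$. Then

$$
\|\mathbf D\mathbf z\|^2=\mathbf y^\top\mathbf G\mathbf z=\mathbf y^\top\boldsymbol\Delta\mathbf z\le\sqrt2\,\|\mathbf D\mathbf z\|\,\|\boldsymbol\Delta\mathbf z\|,
$$

and therefore

$$
\mathbf z^\top\boldsymbol\Delta\mathbf z=\|\mathbf D\mathbf z\|^2\le2\|\boldsymbol\Delta\mathbf z\|^2\le8s^2d_0h^2. \tag{10}
$$

For distinct $i,j\in B\cup B'$ we have $z_iz_jG^\star_{ij}=-\mu_\star$. The restriction $\mathbf z_S$ of $\mathbf z$ to any $k$-subset $S\subset B\cup B'$ thus satisfies

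$$
\mathbf z_S^\top\mathbf G^\star\mathbf z_S=k(1-\delta_\star). \tag{11}
$$

The RIP now gives $\sigma_S\triangleq\mathbf z_S^\top\boldsymbol\Delta\mathbf z_S\ge-k\eta$. Since $\boldsymbol\Delta$ has zero diagonal, we also have $\sum_S\sigma_S=\binom{2s-2}{k-2}\mathbf z^\top\boldsymbol\Delta\mathbf z$. Together with (10), these facts give $|\sigma_S|\le C'(d_0h^2+\eta)$ for every $S$, with $C'$ depending only on $s$.

The inclusion matrix of pairs against $k$-subsets of a $2s$-element set has rank $\binom{2s}2$ when $2\le k\le2s-2$ [17]. Each $z_iz_j\Delta_{ij}$ with $i,j\in B\cup B'$ is therefore a fixed linear combination of the $\sigma_S$. Every pair of indices lies in some union of two blocks, so the lemma follows. ∎

*Proof of Theorem 2.* Apply Lemma 5 to the first $d_0$ atoms, with $\eta=\delta-\delta_\star$. Since $d_0\le2m$, we can choose $c$ so that $\eta<1/(4C^2d_0)$. Put $h_0=1/(2Cd_0)$. If $h\le h_0$, then $h\le h/2+C\eta$, so $h\le2C\eta<h_0$.

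Thus $\{h<h_0\}$ is a non-empty, open and closed subset of the class. A dictionary in this subset with $\delta_k\le\delta_\star$ has $h=0$, by the same argument with $\eta=0$. It then has $\delta_k=\delta_\star$ by (11).

Different partitions into blocks give matrices $\mathbf G^\star$ that differ by $2\mu_\star>2h_0$ in some entry, so the corresponding subsets are disjoint. There are $(bs)!/((s!)^bb!)$ partitions. ∎

## VII. Paths Between Dictionaries (Proof of Theorem 4)

Two configurations in $\mathbb R^m$ can be joined by half circles in $\mathbb R^{2m}$ so that the Gram matrix moves along a segment. This classical motion is used, for example, in [18]. We imitate the extra dimensions with a rotation, whose existence is proved in Appendix B.

**Lemma 6.** *Given $\mathbf D,\mathbf D'$, let $W_S=\operatorname{span}\{\mathbf d_i,\mathbf d_i':i\in S\}$. There is $\mathbf Q\in SO(m)$ such that $|\langle\mathbf x,\mathbf Q\mathbf y\rangle|\le\varepsilon\|\mathbf x\|\|\mathbf y\|$ whenever $|S|=k$ and $\mathbf x,\mathbf y\in W_S$.*

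For such $\mathbf x,\mathbf y$ and any $a,a'>0$ with $aa'=\varepsilon^2$, it follows that

$$
\big|\,\|\mathbf x+\mathbf Q\mathbf y\|^2-\|\mathbf x\|^2-\|\mathbf y\|^2\big|\le a\|\mathbf x\|^2+a'\|\mathbf y\|^2. \tag{12}
$$

*Proof of part 1.* Put $\mathbf M=(\mathbf D+\mathbf D')/2$, $\mathbf N=(\mathbf D-\mathbf D')/2$, and

$$
\mathbf Y(\theta)=\mathbf M+\cos\theta\,\mathbf N+\sin\theta\,\mathbf Q\mathbf N,\qquad0\le\theta\le\pi .
$$

For $k$-sparse $\boldsymbol\alpha$, the vectors $\mathbf x=(\mathbf M+\cos\theta\,\mathbf N)\boldsymbol\alpha$ and $\mathbf y=\sin\theta\,\mathbf N\boldsymbol\alpha$ satisfy

$$
\|\mathbf x\|^2+\|\mathbf y\|^2=\cos^2\tfrac\theta2\,\|\mathbf D\boldsymbol\alpha\|^2+\sin^2\tfrac\theta2\,\|\mathbf D'\boldsymbol\alpha\|^2 .
$$

Apply (12) with $a=a'=\varepsilon$. It gives $\|\mathbf Y\boldsymbol\alpha\|^2\ge(1-\varepsilon)(1-\delta)\|\boldsymbol\alpha\|^2$, and it shows that the squared column norms of $\mathbf Y$ lie in $[1-\varepsilon,1+\varepsilon]$. By (2), $\delta_k([\mathbf Y])\le\delta+2\varepsilon$.

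Again by (12), $\|\mathbf Y'(\theta)\|_{1\to2}\le\sqrt{1+\varepsilon}\,\|\mathbf N\|_{1\to2}$. Normalizing the columns multiplies the speed by at most $(1-\varepsilon)^{-1/2}$, which gives the length bound. ∎

*Proof of part 2.* Fix $\mathbf D'$ with $\delta_k(\mathbf D')\le\delta/2$, and put $a=4\varepsilon^2/\delta$ and $a'=\delta/4$. Let $\delta_k(\mathbf D)\le\delta-2a$, which forces $a<1$. For $\mathbf Y=\cos\theta\,\mathbf D+\sin\theta\,\mathbf Q\mathbf D'$, (2) and (12) give

$$
1-\delta_k([\mathbf Y])\ge\min\Big\{\tfrac{1-a}{1+a}(1-\delta+2a),\ \tfrac{1-a'}{1+a'}\big(1-\tfrac\delta2\big)\Big\}\ge1-\delta .
$$

This joins $\mathbf D$ to $\mathbf Q\mathbf D'$ within the class. A path in $SO(m)$ then joins $\mathbf Q\mathbf D'$ to $\mathbf D'$. ∎

## VIII. Incoherent Dictionaries (Proof of Theorem 3)

Suppose that $\mathfrak D_{\rm LRIP}(2,\mu)$ is disconnected along a sequence with $m\to\infty$ and $m<d\le\gamma m$. We show that the two conditions of Theorem 3 hold for all large terms. Every $o(1)$ below is uniform over the atoms.

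By (3), $\mathfrak D_{\rm LRIP}(2,\mu/2)$ is non-empty for large $m$. By Theorem 4, there is therefore a component on which the minimum of the coherence is $\mu'=\mu-o(1)$.

Call a pair $i\ne j$ with $|G_{ij}|=\mu'$ a *contact*, and call $i$ and $j$ *neighbors*. Among the minimizers in this component, choose $\mathbf D$ with the fewest contacts. It has the following property.

**(P)** No continuous motion starting at $\mathbf D$ can, for all small positive times, keep $|G_{ij}|\le\mu'$ on every contact and make this inequality strict on at least one.

Let $T$ be the non-empty set of indices that have a neighbor.

### A. Moving a single atom

The first argument below is the one used for optimal packings in [7, Lemma 2].

**Lemma 7.** *For $i\in T$, the neighboring atoms span $\mathbb R^m$. Moreover, there is a probability vector $(p_j)$ on the neighbors of $i$ such that*

$$
\sum_jp_j\operatorname{sign}(G_{ij})\,\mathbf d_j=\mu'\mathbf d_i. \tag{13}
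$$

*Proof.* Suppose that a unit vector $\mathbf h$ is orthogonal to all neighboring atoms, and choose its sign so that $\langle\mathbf h,\mathbf d_i\rangle\ge0$. Replacing $\mathbf d_i$ by the normalization of $\mathbf d_i+t\mathbf h$ contradicts (P).

The vectors $\operatorname{sign}(G_{ij})\mathbf d_j-\mu'\mathbf d_i$ are orthogonal to $\mathbf d_i$. If their convex hull missed the origin, some $\mathbf h\perp\mathbf d_i$ would have negative inner product with all of them. Moving $\mathbf d_i$ in that direction would again contradict (P). ∎

Each $i\in T$ thus has at least $m$ neighbors, and any two indices of $T$ have at least $(2-\gamma)m$ common neighbors. In particular, the contact graph on $T$ is connected.

### B. A common direction

Subtracting a direction shared by all vectors is a standard step for equiangular lines [9], [10]. Here we obtain such a direction from the density of the contacts alone.

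**Lemma 8.** *There is $\mathbf u\in\mathbb R^m$ with $\|\mathbf u\|^2=\mu+o(1)$ and $|\langle\mathbf u,\mathbf d_i\rangle|=\mu+o(1)$ for all $i\in T$.*

*Proof.* Let $\theta\to0$ so slowly that $(5/\theta)^{1/\theta}\le m^{1/4}$. Let $\boldsymbol\Pi$ be the orthogonal projection onto the eigenvectors of $\sum_{j\in T}\mathbf d_j\mathbf d_j^\top$ with eigenvalue above $\theta|T|$. Its rank is at most $1/\theta$. Put $\mathbf a_i=\boldsymbol\Pi\mathbf d_i$. For each $i\in T$,

$$
\sum_{j\in T}\big(G_{ij}-\langle\mathbf a_i,\mathbf a_j\rangle\big)^2=\sum_{j\in T}\langle(\mathbf I-\boldsymbol\Pi)\mathbf d_i,\mathbf d_j\rangle^2\le\theta|T| .
$$

Hence $|G_{ij}-\langle\mathbf a_i,\mathbf a_j\rangle|\le\theta^{1/3}$ for all but $\theta^{1/3}|T|=o(m)$ indices $j$.

Partition the unit ball of the range of $\boldsymbol\Pi$ into at most $m^{1/4}$ cells of diameter at most $\theta$. Call $j\in T$ *typical* if the cell of $\mathbf a_j$ contains $\mathbf a_i$ for at least $\sqrt m$ indices $i\in T$. All but $m^{3/4}$ indices are typical. The mean of at least $\sqrt m$ distinct atoms has squared norm at most $\mu+m^{-1/2}$. Projecting this mean shows that $\|\mathbf a_j\|^2\le\mu+o(1)$ for typical $j$.

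Fix a typical $i_0$ and set $\mathbf u=\mathbf a_{i_0}$. Given $i\in T$, the counts above provide a typical common neighbor $j$ of $i$ and $i_0$ with

$$
|\langle\mathbf u,\mathbf a_j\rangle|=\mu+o(1),\qquad|\langle\mathbf a_i,\mathbf a_j\rangle|=\mu+o(1).
$$

Both $\mathbf u$ and $\mathbf a_j$ have squared norm at most $\mu+o(1)$. The first relation therefore forces $\mathbf a_j=\pm\mathbf u+o(1)$ and $\|\mathbf u\|^2=\mu+o(1)$. The second then gives $|\langle\mathbf u,\mathbf d_i\rangle|=|\langle\mathbf u,\mathbf a_i\rangle|=\mu+o(1)$. ∎

Changing the signs of atoms preserves (P), so we assume from now on that $\langle\mathbf u,\mathbf d_i\rangle=\mu+o(1)$ on $T$.

### C. The block structure

**Lemma 9.** *The number $s=(1+\mu)/(2\mu)$ is an integer. For large $m$, the set $T$ splits into blocks of size $s$ such that distinct $i,j\in T$ satisfy $G_{ij}=-\mu'$ if and only if they lie in the same block.*

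*Proof.* Put $\mathbf v_i=\mathbf d_i-\mathbf u$ and $\mathbf K=\mathbf G_T-\mu'\mathbf J$. Then $\langle\mathbf v_i,\mathbf v_j\rangle=K_{ij}+o(1)$. The diagonal entries of $\mathbf K$ equal $1-\mu'$, and its other entries lie in $[-2\mu',0]$. Let $B(i)$ consist of $i$ and all $j$ with $K_{ij}=-2\mu'$.

Fix $i\in T$. Moving the terms with $G_{ij}<0$ to the right side of (13) gives

$$
\sum_jy_j\mathbf d_j=\sum_jx_j\mathbf d_j .
$$

Here $\mathbf x,\mathbf y\in\mathbb R^T$ are non-negative with disjoint supports, $x_i=\mu'$, $\operatorname{supp}\mathbf x\subset B(i)$, and $\|\mathbf x\|_1+\|\mathbf y\|_1=1+\mu'$.

Taking the inner product with $\mathbf u$ shows that $\|\mathbf x\|_1=\|\mathbf y\|_1+o(1)$. Thus $\sum_jx_j\mathbf v_j=\sum_jy_j\mathbf v_j+o(1)$, and

$$
\Big\|\sum_jx_j\mathbf v_j\Big\|^2=\mathbf x^\top\mathbf K\mathbf y+o(1)\le o(1).
$$

It follows that

$$
(\mathbf K\mathbf x)_j=o(1)\quad\text{for every }j\in T. \tag{14}
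$$

For $j\in B(i)\setminus\{i\}$ we have $(\mathbf K\mathbf x)_j\le(1-\mu')x_j-2\mu'^2$. Hence, for large $m$, $x_j\ge\mu^2$ throughout $B(i)$. In particular, $|B(i)|\le2/\mu^2$.

For $j\in B(i)$ and $j'\in T\setminus B(i)$ we have $(\mathbf K\mathbf x)_{j'}\le x_jK_{jj'}\le0$. By (14), $K_{jj'}=o(1)$, so $j'\notin B(j)$. Thus $B(j)\subset B(i)$, and equality holds by symmetry. The sets $B(i)$ therefore partition $T$.

Summing (14) over $j\in B(i)$ gives

$$
\big(1+\mu'-2\mu'|B(i)|\big)\|\mathbf x\|_1=o(1).
$$

Hence the integer $|B(i)|$ equals $s+o(1)$. Since $s$ is fixed, it is an integer, and $|B(i)|=s$ for large $m$. ∎

### D. Counting dimensions

Lemma 9 gives $\mu=1/(2s-1)$. Let $b$ be the number of blocks. We claim that $m\le b(s-1)+1$.

The differences of atoms within blocks span at most $b(s-1)$ dimensions. If the claim fails, there is $\mathbf h\ne\mathbf 0$ orthogonal to all these differences and to one chosen atom of $T$. The function $f_i=\langle\mathbf h,\mathbf d_i\rangle$ is then constant on each block and vanishes on one of them. By Lemma 7, it does not vanish on all of $T$. After changing the sign of $\mathbf h$ if necessary, $T_+=\{i\in T:f_i>0\}$ is a non-empty proper subset of $T$ and a union of blocks.

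Rotate the atoms of $T_+$ by $\exp(t\mathbf R)$, where $\mathbf R=\mathbf h\mathbf u^\top-\mathbf u\mathbf h^\top$, and keep the other atoms fixed. The only contacts affected are those between some $i\in T_+$ and some $j\in T\setminus T_+$. At least one exists, because the contact graph is connected. Such a contact joins different blocks, so $G_{ij}=+\mu'$. Its derivative at $t=0$ is

$$
\langle\mathbf R\mathbf d_i,\mathbf d_j\rangle=\langle\mathbf u,\mathbf d_i\rangle f_j-\langle\mathbf u,\mathbf d_j\rangle f_i<0 .
$$

This contradicts (P) and proves the claim. Therefore $d\ge bs\ge s\lceil(m-1)/(s-1)\rceil$, which completes the proof of Theorem 3. ∎

## IX. Conclusion and Discussion

Existence and connectedness of restricted isometry dictionaries can be governed by very different scales. For fixed $k$ and $\delta$, existence allows exponentially many atoms, while connectedness can fail with only about $2\mu m/(1-\mu)$ atoms beyond a basis. The separate components envisaged in [1] therefore do occur. They rule out arguments that follow paths inside the class. They do not affect the sample complexity bounds of [1], and Theorem 4 restores short paths at the price of a slightly larger $\delta$.

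Three cases remain open.

1. For $k\ge3$ and odd $1/\mu>k$, our bounds on $R(k,\delta)-1$ differ by the factor $2/(1-\mu)$. Closing this gap by the method of Section VIII would require an analogue of Lemma 8 for constraints that involve $k$ atoms.
2. When $1/\mu$ is not an odd integer larger than $k$, we have only lower bounds on $R(k,\delta)$. We do not know whether it is finite, even for $k=2$.
3. When $s-1$ does not divide $m-1$, we do not know whether the necessary condition for disconnection in Theorem 3 is also sufficient.

## Appendix A: Proof of Lemma 4

Choose $L>\tau$ so that the image of the map lies in $\{\phi\le L\}$, and let $Z=\{0\le\phi\le3L\}$. Morse functions are dense in the strong $C^2$ topology [19, Ch. 6]. We may therefore choose a Morse function $\tilde\phi$ with $|\tilde\phi-\phi|<\tau/3$ everywhere and arbitrarily $C^2$-close to $\phi$ on the compact set $Z$. If it is close enough, all its critical points in $Z$ have index at least $q$.

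Take regular values $a\in(\tau/3,2\tau/3)$ and $a'\in(L+\tau/3,2L)$ of $\tilde\phi$. Then $\tilde\phi^{-1}([a,a'])\subset Z$, so $\{\tilde\phi\le a'\}$ is obtained from $\{\tilde\phi\le a\}$, up to homotopy, by attaching cells of dimension at least $q$ [19, Ch. 6]. This pair is thus $(q-1)$-connected. The image of the map lies in $\{\tilde\phi\le a'\}$, and $\{\phi\le0\}\subset\{\tilde\phi\le a\}\subset\{\phi\le\tau\}$. The lemma follows. ∎

## Appendix B: Proof of Lemma 6

The unit sphere of each $W_S$ has a $1/4$-net with at most $9^{2k}$ points. The norm of a bilinear form on $W_S$ is at most twice its largest absolute value on pairs of net points. For $\mathbf Q$ uniform in $SO(m)$, (3) with $t=\varepsilon/2$ bounds the probability of failure by

$$
2\binom dk9^{4k}e^{-m\varepsilon^2/8}\le2\cdot9^{4k}\Big(\frac{ed}k\Big)^{-11.5k}<1 .
$$

A suitable $\mathbf Q$ therefore exists. ∎
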